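# Tight Oracle Complexity of Smooth Convex Optimization via Nested Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the large-scale oracle complexity of minimizing a smooth convex function over an $\ell_p$ ball, for every $p\in[1,\infty]$ and every order of smoothness. On the box, the best known lower bound after $T$ queries was $\Omega(1/(T\log T))$, while the Frank–Wolfe method achieves $O(1/T)$. We prove $\Omega(1/T)$. On the $n$-dimensional $\ell_1$ ball, we show that the accelerated rate $O(\log n/T^2)$ is optimal among deterministic methods, including the factor $\log n$. In high enough dimension, our bounds also hold for randomized and parallel algorithms. The main tool is a smoothing of the maximum that hides its later arguments exactly and has dimension-free $\ell_\infty$ bounds on all of its derivatives.

## 1. Introduction

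The subject of this paper is *black-box convex optimization*: an algorithm queries an unknown convex function at $T$ points and must return an approximate minimizer. We consider the large-scale regime, in which the dimension $n$ exceeds $T$. The domain is the unit $\ell_p$ ball, and smoothness is measured in the same norm. The order of smoothness is a real number $s>1$, where $s=2$ means a Lipschitz gradient and $s=3$ a Lipschitz Hessian.

The algorithms are classical. For $s=2$, the Frank–Wolfe method has error $O(1/T)$ on the box (Frank and Wolfe, 1956; Jaggi, 2013). Accelerated methods have error $O_p(T^{-1-2/p})$ for $2\le p<\infty$ and $O(\log n/T^2)$ for $p=1$ (Nemirovski and Nesterov, 1985; Nesterov, 2005).

The lower bounds do not match these rates. For $s=2$, Guzmán and Nemirovski (2015) proved
$$\Omega\Big(\frac{1}{\min\{p,\ln T\}\,T^{1+2/p}}\Big)\ \text{ for } p\ge2,\qquad \Omega\Big(\frac1{T^2\ln T}\Big)\ \text{ for } p<2.$$
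Logarithmic gaps also remain in the extensions to randomized and parallel algorithms (Diakonikolas and Guzmán, 2020) and to higher orders of smoothness (Garg et al., 2021; Contreras et al., 2025). In particular, to our knowledge it has been open whether some first-order method has error $o(1/T)$ on the box. The $\Omega(1/T)$ bounds of Jaggi (2013) and Lan (2013) do not answer this question, because they restrict how the algorithm may access the feasible set.

We close these gaps. Let $p^*$ be the exponent conjugate to $p$. For $n\ge\max\{CT,T^2\}$, we show that the minimax error of deterministic algorithms is
$$\Theta\Big(\frac1{T^{s+s/p-1}}\Big)\ \text{ for } p\ge 2,\qquad \Theta\Big(\frac{\min\{p^*,\ln n,T\}^{s/2}}{T^{3s/2-1}}\Big)\ \text{ for } p<2, \tag{1}$$
with constants that depend only on $s$. For $p\ge2$ it suffices that $n>T$. For the box and $s=2$, the minimax error lies between $1/(48T)$ and $8/(T+2)$.

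The logarithm in the earlier bounds has a specific source. The hard instances are maxima of about $T$ affine functions, replaced by a smooth uniform approximation. A convex function that is within $\alpha$ of the maximum of $m$ numbers and is $\beta$-smooth in $\ell_\infty$ gives regret $O(\sqrt{\alpha\beta N})$ over $N$ rounds of prediction with $m$ experts (Abernethy et al., 2014). The lower bound for experts (Cesa-Bianchi and Lugosi, 2006) therefore forces $\alpha\beta=\Omega(\log m)$. A hard instance, however, only has to hide the affine pieces that the algorithm has not seen yet. We take the maximum one argument at a time, and perturb each argument by noise that is bounded below and has an exponential upper tail. The first property hides the later arguments, and the second prevents curvature from accumulating.

Some cases of (1) were already known. For fixed $2\le p<\infty$ and $s\le2$, the exponent follows from the work cited above. In the Euclidean case, tight bounds are known for deterministic higher-order methods (Arjevani et al., 2019) and for randomized first-order methods (Woodworth and Srebro, 2016). Bai and Bullins (2025) use a local smoothing with dimension-free Euclidean derivative bounds. Our derivative bounds hold in $\ell_\infty$, which is what allows them to be transferred to every norm.

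Section 3 constructs the smoothing, and Section 4 proves the deterministic lower bounds. Section 5 proves the same bounds for randomized algorithms in high dimension. For $s\le2$, it also treats randomized algorithms in dimension $n=O(T)$, where a factor $(\log T)^{s-1}$ remains open. Section 6 proves the matching upper bound.

## 2. Preliminaries

### 2.1 Smooth Convex Functions

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with unit ball $B$ and dual norm $\|\cdot\|_*$. The norm of a $k$-linear form is its largest absolute value on $B^k$. Write $s=q+\nu$, with $q\ge1$ an integer and $\nu\in(0,1]$. The class $\mathcal F_s$ consists of the convex $C^q$ functions $f:\mathbb R^n\to\mathbb R$ such that
$$\|D^qf(x)-D^qf(y)\|\le\|x-y\|^\nu\quad\text{for all }x,y.$$
If $P_x$ is the degree-$q$ Taylor polynomial of $f\in\mathcal F_s$ at $x$, then Taylor's theorem applied to $\nabla f$ gives
$$\|\nabla f(y)-\nabla P_x(y)\|_*\le\|y-x\|^{s-1}. \tag{2}$$
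For smoothness constant $L$ and a ball of radius $R$, all of our error bounds are multiplied by $LR^s$. The letters $c,C$ denote positive absolute constants, and $c_s,C_s$ denote positive constants that depend only on $s$.

### 2.2 Black-Box Optimization

An *oracle* maps a function and a point to an answer. It is *local* if two functions that agree on a neighborhood of $x$ receive the same answer at $x$. For an unknown $f\in\mathcal F_s$, the interaction is as follows:

- for $t=1,\dots,T$, the algorithm picks $x_t\in B$ and receives the answer for $(f,x_t)$;
- the algorithm outputs $x_{T+1}\in B$, and its *error* is $f(x_{T+1})-\min_Bf$.

We write $\mathrm{Risk}_T$ for the smallest worst-case error of a deterministic algorithm, and $\mathrm{Risk}^{\rm rand}_T$ for the smallest worst-case expected error of a randomized one. Our lower bounds hold for every local oracle. Our upper bounds use the oracle that returns $f$ and its first $q$ derivatives.

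The geometry of the $\ell_p$ ball enters through
$$\rho_p(T,d)=\begin{cases}T^{-1/p}, & 2\le p\le\infty,\\[2pt] \sqrt{\min\{p^*,\ln d,T\}/T}, & 1\le p<2.\end{cases}$$
In this notation, the rate (1) is $\rho_p(T,n)^s/T^{s-1}$.

## 3. Hard Instances via Nested Smoothing

### 3.1 One-Sided Stochastic Smoothing

Averaging a maximum over random perturbations of its arguments gives a smooth convex function, whose partial derivatives are the probabilities that each argument wins (Abernethy et al., 2014). If the noise has bounded hazard rate, these probabilities also bound the curvature (Abernethy et al., 2015). We use both facts for a maximum of two numbers.

Let $\xi=U+V$, where $U$ has a fixed $C^\infty$ density supported in $[1,3]$ with mean $2$, and $V$ is an independent exponential variable with mean $1$. Thus $\xi\ge1$ and $\mathbb E\xi=3$. Define
$$\psi(u)=\mathbb E\max\{u+\xi,0\}-3 .$$

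**Lemma 1.** *The function $\psi$ is convex and $C^\infty$, and $0<\psi'\le1$. Moreover:*

*(a) $\psi(u)=u$ for $u\ge-1$, and $-3\le\psi(u)\le\max\{u,0\}$ for all $u$.*

*(b) For every $k\ge2$ there is a constant $\gamma_k$ with $|\psi^{(k)}|\le\gamma_k\psi'$ everywhere. We may take $\gamma_2=1$.*

**Proof.** We have $\psi'(u)=G(-u)$, where $G(v)=\mathbb P(\xi>v)=\mathbb E\min\{1,e^{U-v}\}$. The function $G$ is positive and nonincreasing. It is $C^\infty$ because it is a convolution with the density of $U$.

If $u\ge-1$, then $u+\xi\ge0$, so $\psi(u)=u$. The upper bound in (a) follows by monotonicity, and the lower bound is immediate.

For $j\ge1$, the ratio $|G^{(j)}|/G$ is continuous, equals $0$ on $(-\infty,1)$, and equals $1$ on $(3,\infty)$. Hence it is bounded, which gives (b). Finally, $-G'(v)=\mathbb E[e^{U-v}\mathbf 1\{U<v\}]\le G(v)$, so $\gamma_2=1$ works. ∎

### 3.2 The Nested Maximum

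**Definition 2 (Nested maximum).** Let $\Phi_1(z_1)=z_1$. For $m\ge2$, write $\Psi=\Phi_{m-1}(z_2,\dots,z_m)$ and set
$$\Phi_m(z_1,\dots,z_m)=\mathbb E\max\{z_1+\xi,\Psi\}-3=\Psi+\psi(z_1-\Psi).$$

The expectation is taken separately at each level, so $\Phi_m$ is not symmetric in its arguments.

**Lemma 3.** *The function $\Phi_m$ is convex and $C^\infty$, and it has the following properties.*

*(i) Deviation: $z_m-3(m-1)\le\Phi_m(z)\le\max_iz_i$.*

*(ii) Locality: if $t<m$ and $z_t>\max_{j>t}z_j-1$, then $\Phi_m(z)=\Phi_t(z_1,\dots,z_t)$.*

*(iii) Smoothness: there are constants $\kappa_1=2,\ \kappa_2=4,\ \kappa_3,\dots$, independent of $m$, such that $\|D^k\Phi_m(z)\|\le\kappa_k$ with respect to $\|\cdot\|_\infty$ for all $z$ and all $k\ge1$.*

**Proof.** The map $(a,b)\mapsto\mathbb E\max\{a+\xi,b\}$ is convex and nondecreasing, so $\Phi_m$ is convex by induction. It is $C^\infty$ because $\psi$ is. Lemma 1(a) gives $\Psi-3\le\Phi_m\le\max\{z_1,\Psi\}$, and (i) follows by induction.

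Under the hypothesis of (ii), part (i) gives $\Phi_{m-t}(z_{t+1},\dots,z_m)<z_t+1$. By Lemma 1(a),
$$\Phi_{m-t+1}(z_t,\dots,z_m)=z_t=\Phi_1(z_t).$$
Applying the remaining $t-1$ steps of the recursion to both sides proves (ii).

For (iii), put $g=z_1-\Psi$ and $w=\psi'(g)\in(0,1]$. Then $\nabla\Phi_m=we_1+(1-w)\nabla\Psi$, so by induction every gradient is a probability vector. In particular, $\|D\Phi_m\|$ and $\|Dg\|$ are at most $\kappa_1=2$. For $k\ge2$, define
$$\kappa_k=\sum_{\pi}\gamma_{|\pi|}\prod_{S\in\pi}\kappa_{|S|},$$
where $\pi$ ranges over the partitions of $\{1,\dots,k\}$ into at least two blocks. This gives $\kappa_2=4$.

We induct on $m$. The claim is trivial for $m=1$. For $j\ge2$ we have $D^jg=-D^j\Psi$, so the induction hypothesis gives $\|D^jg\|\le\kappa_j$ for every $j\ge1$. Apply Faà di Bruno's formula to $\psi\circ g$ and separate the partition with one block. For $k\ge2$ and directions $v_1,\dots,v_k$,
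$$D^k\Phi_m[v_1,\dots,v_k]=(1-w)\,D^k\Psi[v_1,\dots,v_k]+\sum_\pi\psi^{(|\pi|)}(g)\prod_{S\in\pi}D^{|S|}g\,[(v_i)_{i\in S}].$$
Lemma 1(b) bounds $|\psi^{(|\pi|)}(g)|$ by $\gamma_{|\pi|}w$. Therefore
$$\|D^k\Phi_m\|\le(1-w)\kappa_k+w\kappa_k=\kappa_k.\qquad∎$$

The last line is where the logarithm disappears. A level adds curvature in proportion to the probability $w$ that its own argument wins, and it discounts the curvature of all deeper levels by the same proportion.

### 3.3 The Hard Functions

Let $H_s=\max\{2\kappa_q,\kappa_{q+1}\}$, so that $H_s=4$ for $s\le2$. Given $\delta>0$ and vectors $b_1,\dots,b_m$ of dual norm at most $1$, define for $t\le m$
$$f_t(x)=\frac{\delta^s}{H_s}\,\Phi_t\Big(\frac{\langle b_1,x\rangle}\delta,\dots,\frac{\langle b_t,x\rangle}\delta\Big). \tag{3}$$

**Corollary 4.** *Let $m=T+1$, $r>0$ and $\delta=r/(6T)$. Then every $f_t$ belongs to $\mathcal F_s$, and:*

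*(a) If $\langle b_t,x\rangle>\langle b_j,x\rangle-\delta$ for all $j>t$, then $f_m=f_t$ on a neighborhood of $x$.*

*(b) If $\langle b_i,x^*\rangle\le-r$ for all $i$, then for every $x$,*
$$f_m(x)-f_m(x^*)\ge\frac{\delta^s}{H_s}\Big(3T+\frac{\langle b_m,x\rangle}\delta\Big).$$

**Proof.** By Lemma 3(iii),
$$\|D^q\Phi_t(z)-D^q\Phi_t(z')\|\le H_s\min\{1,\|z-z'\|_\infty\}\le H_s\|z-z'\|_\infty^\nu.$$
The map $x\mapsto(\langle b_i,x\rangle)_i$ has norm at most $1$ into $\ell_\infty$, so $f_t\in\mathcal F_s$. Part (a) follows from Lemma 3(ii), whose hypothesis is an open condition. Part (b) follows from Lemma 3(i) and $r/\delta=6T$. ∎

## 4. Lower Bounds for Deterministic Algorithms

### 4.1 General Bound

We call $a_1,\dots,a_m$ *$r$-shattered* if $\|a_i\|_*\le1$ for all $i$ and, for every $\sigma\in\{\pm1\}^m$, some $x\in B$ satisfies $\sigma_i\langle a_i,x\rangle\le-r$ for all $i$. The next proof applies the resisting oracle of Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015) to the functions (3).

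**Theorem 5.** *For any norm, if there are $T+1$ vectors that are $r$-shattered, then*
$$\mathrm{Risk}_T\ge\frac{3}{6^sH_s}\cdot\frac{r^s}{T^{s-1}}.$$

**Proof.** Let $m=T+1$ and $\delta=r/(6T)$. For $t=1,\dots,m$, when the algorithm produces $x_t$, select an unused index $i$ that maximizes $|\langle a_i,x_t\rangle|$. Set $b_t=\pm a_i$, with the sign that makes $\langle b_t,x_t\rangle\ge0$. If $t\le T$, return the oracle's answer for $(f_t,x_t)$, which depends only on $b_1,\dots,b_t$.

By construction, $\langle b_t,x_t\rangle\ge|\langle b_j,x_t\rangle|$ for all $j>t$. Corollary 4(a) shows that every answer is also the answer for $f_m$. Hence the algorithm outputs $x_m$ when it is run on $f_m$.

By shattering, some $x^*\in B$ has $\langle b_i,x^*\rangle\le-r$ for all $i$. Since $\langle b_m,x_m\rangle\ge0$, Corollary 4(b) shows that the error is at least $3T\delta^s/H_s$. ∎

### 4.2 The Box and the $\ell_p$ Balls with $p\ge2$

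**Theorem 6.** *Let $2\le p\le\infty$ and $n>T$. On the $\ell_p$ ball, $\mathrm{Risk}_T\ge c_s\,T^{-(s+s/p-1)}$. For $p=\infty$ and $s=2$,*
$$\mathrm{Risk}_T\ge\frac1{48T}.$$

**Proof.** The vectors $e_1,\dots,e_{T+1}$ are $r$-shattered with $r=(T+1)^{-1/p}\ge T^{-1/p}/\sqrt2$, as witnessed by $x=-r\sum_i\sigma_ie_i$. Apply Theorem 5. For the box, $r=1$, and $H_2=4$. ∎

The box has diameter $2$, so the Frank–Wolfe method has error at most $8/(T+2)$ when $s=2$ (Jaggi, 2013, Theorem 1). It is therefore optimal up to an absolute constant.

### 4.3 The $\ell_p$ Balls with $p<2$

Throughout the rest of the paper, $C_0=10^7$.

**Theorem 7.** *Let $1\le p<2$ and $n\ge C_0T$. On the $\ell_p$ ball,*
$$\mathrm{Risk}_T\ge c_s\,\rho_p(T,n/T)^s/T^{s-1}.$$

**Proof.** If $T\le m\le36T$, then $n\ge2\cdot10^5m$ and $\ln(n/m)\ge\frac12\ln(n/T)$. Consequently
$$\rho_p(m,n/m)\ge\rho_p(T,n/T)/9. \tag{4}$$
Take $m=T+1$, and apply Theorem 5 to the vectors provided by Lemma 8 below. ∎

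When $n\ge T^2$, we have $\ln(n/T)\ge\frac12\ln n$, and Theorem 7 gives the lower bound in (1).

For $p=1$, the next lemma is a form of a known fact about random polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005). We need it uniformly in $p$.

**Lemma 8.** *Let $1\le p<2$ and $n\ge2\cdot10^5m$. Let $a_1,\dots,a_m\in\mathbb R^n$ have independent entries, uniform on $\{\pm n^{-1/p^*}\}$. With probability at least $3/4$, they are $r$-shattered in $\ell_p$ with $r=\rho_p(m,n/m)/256$.*

**Proof.** See Appendix A. ∎

## 5. Lower Bounds for Randomized Algorithms

Against a randomized algorithm, the function must be fixed in advance. In this section we draw it from a finite distribution. By conditioning on the algorithm's coins, it suffices to bound the expected error of each deterministic algorithm.

### 5.1 Tight Bounds in High Dimension

In high dimension, an unseen random vector is nearly orthogonal to every query (Nemirovski, 1994; Diakonikolas and Guzmán, 2020). This argument also covers parallel algorithms, which make $Q\ge1$ queries in each of $T$ rounds.

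**Theorem 9.** *Let $J=C\ln(2QT)$ for a large enough absolute constant $C$. Suppose that*

- *$2\le p\le\infty$ and $n\ge JT^{3+2/p}$, or*
- *$1<p<2$ and $n\ge(JT^3)^{p^*/2}$, or*
- *$p=1$ and $\log_2n\ge JT^3$.*

*Then every randomized algorithm with $T$ rounds of $Q$ queries on the $\ell_p$ ball has expected error at least $c_s\,\rho_p(T,n)^s/T^{s-1}$ on some $f\in\mathcal F_s$.*

**Proof.** Let $m=T+1$. We will construct independent random vectors $b_1,\dots,b_m$ of dual norm at most $1$, and a number $r\ge c\rho_p(T,n)$, such that the following hold with $\delta=r/(6T)$:

1. With probability at least $3/4$, some $x^*\in B$ has $\langle b_i,x^*\rangle\le-r$ for all $i$.
2. For every fixed $x\in B$ and every $j$, $\ \mathbb P(|\langle b_j,x\rangle|\ge\delta/2)\le1/(4Qm^2)$.

Given such vectors, take $f=f_m$. Consider the run in which round $t$ is answered using $f_t$, and regard the output as a query of round $m$. In this run, the queries of round $t$ depend only on $b_1,\dots,b_{t-1}$. By a union bound, with probability at least $3/4$, for all $t$, every query $x$ of round $t$ satisfies $|\langle b_j,x\rangle|<\delta/2$ for all $j\ge t$.

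On this event, Corollary 4(a) shows that the run coincides with the true run on $f_m$. If $x^*$ also exists, Corollary 4(b) gives error at least $2T\delta^s/H_s$. Both events hold with probability at least $1/2$, which gives the claimed bound.

It remains to construct the vectors. In each case, $\langle b_j,x\rangle$ will be a Rademacher sum with variance at most some $v$. By Hoeffding's inequality, property 2 holds when
$$1/v\ge288\,T^2r^{-2}\ln(8Qm^2). \tag{5}$$

*Case $p\ge2$.* Take $m$ disjoint blocks of $k=\lfloor n/m\rfloor$ coordinates. Let $\varepsilon_i$ be a vector of independent signs on block $i$, extended by zero, and set $b_i=k^{-1/p^*}\varepsilon_i$. The point $x^*=-(mk)^{-1/p}\sum_i\varepsilon_i$ gives property 1 with $r=m^{-1/p}$. By Hölder's inequality we may take $v=k^{-2/p^*}k^{1-2/p}=1/k$, and (5) follows from the assumption on $n$.

*Case $1<p<2$.* Use the vectors and the value of $r$ from Lemma 8. Since $n\ge JT^3$, inequality (4) gives $r\ge c\rho_p(T,n)\ge c/\sqrt T$. Since $\|x\|_2\le\|x\|_p$, we may take $v=n^{-2/p^*}$, and (5) follows.

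*Case $p=1$.* Let $d=\lfloor\log_2n\rfloor$. Let $\Pi$ be a $d\times n$ matrix whose columns are all of the sign vectors, padded with zero columns. It maps the $\ell_1$ ball onto $[-1,1]^d$. Apply $\Pi^\top$ to the vectors constructed for $p=\infty$ in dimension $d$. Both properties are preserved, with $r=1$. ∎

For $p=2$ and $s=q+1$, Theorem 9 shows that randomized algorithms need $\Omega(\epsilon^{-2/(3q+1)})$ queries to reach error $\epsilon$. This removes the logarithmic loss from the randomized lower bound of Garg et al. (2021).

### 5.2 Nearly Tight Bounds in Linear Dimension

When $n=O(T)$, the unseen vectors are not nearly orthogonal to the queries at the required scale, and the algorithm can influence the order in which it discovers them. Here we use a symmetric smoothing, which costs a logarithm, and separate the pieces by random offsets. As in the nonsmooth bounds of Braun et al. (2017), optimization is reduced to guessing a string of signs.

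**Theorem 10.** *Let $1<s\le2$, $1\le p\le\infty$ and $n\ge C_0T$. On the $\ell_p$ ball,*
$$\mathrm{Risk}_T^{\rm rand}\ge c\,\frac{\rho_p(T,n/T)^s}{(T\ln(T+1))^{s-1}}.$$

**Proof.** Let $m=36T$ and $\Lambda=\ln(m+1)$. Fix $r$-shattered vectors $a_1,\dots,a_m$ with $r\ge c\rho_p(T,n/T)$. For $p\ge2$ these are coordinate vectors, and for $p<2$ they come from Lemma 8 and (4).

*The smoothing.* Let $h(w)=\int_0^w\ln(1+mu)\,du$. For nonempty $I\subseteq\{1,\dots,m\}$, define
$$N_I(y)=\max_w\sum_{i\in I}\big(w_iy_i-h(w_i)\big),$$
where $w$ ranges over the probability vectors on $I$. Since $0\le h'\le\Lambda$ on $[0,1]$,
$$\max_{i\in I}y_i-\Lambda\le N_I(y)\le\max_{i\in I}y_i.$$
For the same reason, the optimality conditions show that the maximizer is supported on indices with $y_i\ge\max_{j\in I}y_j-\Lambda$.

We have $h''(w)=1/(w+1/m)$, so Cauchy–Schwarz gives $\sum_ih''(w_i)v_i^2\ge\|v\|_1^2/2$. By the duality of strong convexity and smoothness, and because the gradients are probability vectors,
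$$\|\nabla N_I(y)-\nabla N_I(y')\|_1\le2\min\{1,\|y-y'\|_\infty\}.$$

*The instance.* Give each index $i$ an independent *label* $(\sigma_i,\ell_i)$, uniform on $\{\pm1\}\times\{0,\dots,m-1\}$. With $\delta=r/(2\Lambda m)$, put
$$y_i(x)=\sigma_i\langle a_i,x\rangle/\delta-\Lambda\ell_i,\qquad f_I(x)=\tfrac12\delta^sN_I(y(x)).$$
Every $f_I$ belongs to $\mathcal F_s$. The instance is $f=f_{\{1,\dots,m\}}$. By shattering, $\min_Bf\le-\delta^s\Lambda m$. If $\sigma_i\langle a_i,x\rangle\ge0$ for some $i$, then $f(x)\ge-\delta^s\Lambda m/2$. It therefore suffices to show that the output satisfies this condition with probability at least $1/6$.

*Simulating the oracle.* A *probe* $(i,\sigma,\ell)$ asks whether index $i$ has label $(\sigma,\ell)$. An index is *discovered* once a probe of it succeeds. At a query $x$, assign to each probe the value $\sigma\langle a_i,x\rangle/\delta-\Lambda\ell$.

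If all indices are discovered, $f$ is known. Otherwise, make the unused probes of undiscovered indices in decreasing order of value, until the first success, say at value $v$. Then continue through such probes with value greater than $v-2\Lambda$. There are at most $4m$ of these.

Afterwards, every undiscovered index $j$ has $y_j(x)\le\max_iy_i(x)-2\Lambda$. Thus $f=f_I$ near $x$, where $I$ is the discovered set. So the outcomes of the probes determine the oracle's answers, and hence the output.

*Counting probes.* Given all outcomes so far, each undiscovered label is uniform on its unprobed values. Each probe therefore succeeds with conditional probability at least $1/(2m)$, and the expected total number of probes is at most $(2m+4m)T=6mT$.

Call an index *spoiled* if it is discovered or receives more than $m/2$ probes. In expectation, at most $12T$ indices receive more than $m/2$ probes. Each of the first $m/2$ probes of an index succeeds with conditional probability at most $1/m$, so these probes discover at most $6T$ indices in expectation. The expected number of spoiled indices is thus at most $18T=m/2$.

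By Markov's inequality, with probability at least $1/2$ some index $i$ is not spoiled. Given the outcomes, each value of $\sigma_i$ then has probability at least $1/3$. Hence $\sigma_i\langle a_i,x_{T+1}\rangle\ge0$ for some $i$ with probability at least $1/6$. ∎

## 6. A Matching Upper Bound

The exponent of $T$ in the next theorem is known (Nemirovski and Nesterov, 1985; Contreras et al., 2025). We include a proof because (1) requires constants that are uniform in $p$ and $n$. The method combines accelerated level cuts (Lan, 2015) with minimization over small balls (Carmon et al., 2020). Only queries are counted, and we make no claim about its running time.

**Theorem 11.** *Let $s>1$ and $1\le p\le\infty$, with $n\ge8$ if $p<2$. On the $\ell_p$ ball,*
$$\mathrm{Risk}_T\le C_s\,\rho_p(T,n)^s/T^{s-1}.$$

The algorithm runs in phases indexed by $k=2,4,8,\dots$. It uses the centers $z(Z)$ of Lemma 12 below, and the parameters
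$$r_k=4\rho_p(k,n),\qquad\Delta_k=4r_k^s/k^{s-1}.$$

> **Algorithm 1: Phase $k$**
>
> **Input:** a previously queried point $y\in B$. Initialize $Z=B$.
>
> Repeat until $Z$ is empty or $k$ cuts have been made:
>
> 1. Write $u(w)=y+(w-y)/k$. Query $x=u(z(Z))$.
> 2. Let $\hat w$ minimize $P_x(u(w))$ over $W=\{w\in B:\|w-z(Z)\|\le r_k\}$. Query $\hat u=u(\hat w)$.
> 3. If $f(\hat u)\le f(y)-\Delta_k/(2k)$, *descend*: set $y=\hat u$.
> 4. Otherwise, *cut*: set $Z=\{w\in Z: f(\hat u)+\langle\nabla f(\hat u),u(w)-\hat u\rangle\le f(y)-\Delta_k/k\}$.
>
> **Output:** $y$.

**Proof.** Let $x^*$ minimize $f$ on $B$. We first show that phase $k$ ends with error at most $\Delta_k$.

For $w\in W$, first-order optimality of $\hat w$ gives $\langle\nabla P_x(\hat u),u(w)-\hat u\rangle\ge0$. Also $\|\hat u-x\|\le r_k/k$ and $\|u(w)-\hat u\|\le2r_k/k$. By (2),
$$\langle\nabla f(\hat u),u(w)-\hat u\rangle\ge-2(r_k/k)^s=-\Delta_k/(2k).$$
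A cut therefore removes all of $W$. If $Z$ remains nonempty, its center moves by more than $r_k$.

Each descent lowers $f(y)$ by a fixed amount, so the phase terminates. Suppose that its final error exceeds $\Delta_k$. Then $f(y)-f(x^*)>\Delta_k$ throughout the phase, and convexity gives
$$f(\hat u)+\langle\nabla f(\hat u),u(x^*)-\hat u\rangle\le f(u(x^*))\le f(y)-\Delta_k/k.$$
So $x^*$ survives every cut. The phase then makes $k$ cuts, each of which moves the center by more than $r_k$. This contradicts Lemma 12.

To initialize, query $0$, let $y$ minimize $P_0$ over $B$, and query $y$. By optimality and (2),
$$f(y)-f(x^*)\le\langle\nabla f(y)-\nabla P_0(y),y-x^*\rangle\le2\le\Delta_1.$$

For $k'\le k$ we have $\rho_p(k',n)\le\sqrt{k/k'}\,\rho_p(k,n)$, and hence
$$\Delta_{k'}\le(k/k')^{3s/2-1}\Delta_k. \tag{6}$$
Phase $k$ starts with error at most $\Delta_{k/2}$, so by (6) it makes at most $2^{3s/2}k$ descents. The initialization and all phases up to $k$ thus use at most $A_sk$ queries, where $A_s=4\cdot2^{3s/2}+6$.

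If $T\ge2A_s$, stop after the largest phase $k\le T/A_s$. Otherwise take $k=1$ and output the initial $y$, which takes one query to compute. In both cases $T/(2A_s)\le k\le T$, and (6) gives $\Delta_k\le C_s\Delta_T$. ∎

**Lemma 12.** *Under the assumptions of Theorem 11, one can assign a point $z(Z)\in Z$ to each nonempty closed convex $Z\subseteq B$ so that every chain $Z_0\supseteq\dots\supseteq Z_k$ of such sets satisfies*
$$\min_{0\le j<k}\|z(Z_{j+1})-z(Z_j)\|_p\le4\rho_p(k,n).$$

**Proof.** See Appendix B. ∎

Theorems 6, 7 and 11 together prove (1).

**Matrix Balls.** All of our bounds also hold for the Schatten-$p$ ball of $n\times n$ matrices, including the spectral and nuclear norm balls. The map that extracts the diagonal sends this ball onto the $\ell_p$ ball, so composing our linear functionals with it transfers the lower bounds. The norm inequalities used in Appendix B hold for Schatten norms as well (Ball et al., 1994), which transfers the upper bound.

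## Appendix A. Proof of Lemma 8

Each $a_i$ has $\ell_{p^*}$ norm $1$. Set
$$d=\frac n{m+1}\ge10^5,\qquad\lambda=\Big\lfloor\min\Big\{p^*,m,\frac{\ln d}5\Big\}\Big\rfloor\ge1,\qquad g=\Big\lceil\frac m\lambda\Big\rceil,\qquad\beta=11^{-\lambda}.$$
Then $\beta\ge d^{-1/2}$, $g\le2m/\lambda$, and $\lambda\ge\frac1{20}\min\{p^*,m,\ln(n/m)\}$.

*One direction.* We use the blocking argument of Montgomery-Smith (1990). Let $\varepsilon$ be uniform on $\{\pm1\}^m$, fix $u\in\mathbb R^m$, and split the coordinates into $\lambda$ blocks of size at most $g$. For a block $S$, the sum $\langle\varepsilon_S,u_S\rangle$ is symmetric, with second moment $\|u_S\|_2^2$ and fourth moment at most $3\|u_S\|_2^4$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$ it is at least $\|u_S\|_2/2\ge\|u_S\|_1/(2\sqrt g)$. The blocks are independent, so
$$\mathbb P\Big(\langle\varepsilon,u\rangle\ge\frac{\|u\|_1}{2\sqrt g}\Big)\ge\beta. \tag{7}$$

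*All directions.* We use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with growth function $\Gamma$, and the empirical measure $\mathbb P_n$ of $n$ independent samples, it states that
$$\Pr\Big(\sup_A\frac{\mathbb P(A)-\mathbb P_n(A)}{\sqrt{\mathbb P(A)}}>\tau\Big)\le4\,\Gamma(2n)\,e^{-n\tau^2/4}.$$
Apply it to halfspaces in $\mathbb R^m$, for which $\Gamma(2n)\le(2ed)^{m+1}$. Take $\tau=\sqrt\beta/2$ and the samples $\varepsilon^{(j)}=n^{1/p^*}(a_{1j},\dots,a_{mj})$ for $j\le n$. The failure probability is at most
$$4\exp\Big((m+1)\big(\ln(2ed)-\sqrt d/16\big)\Big)\le\frac14.$$

Outside the failure event, for every $u$, at least a $\beta/2$ fraction of the samples lie in the halfspace of (7). Since $\lambda\le p^*$ and $p^*\ge2$,
$$\Big\|\sum_iu_ia_i\Big\|_{p^*}\ge\Big(\frac\beta2\Big)^{1/p^*}\frac{\|u\|_1}{2\sqrt g}\ge\frac{\|u\|_1}{32\sqrt g}\ge r\|u\|_1 .$$
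The left side is the support function of the compact convex set $\{(\langle a_i,x\rangle)_{i\le m}:x\in B\}$. The right side is the support function of $[-r,r]^m$. The first set therefore contains the second, and the vectors are $r$-shattered. ∎

## Appendix B. Proof of Lemma 12

Since $B$ has diameter $2$, any choice of centers works when $\rho_p(k,n)=1$. This covers $p=\infty$. Below we write $z_j=z(Z_j)$.

*Case $2\le p<\infty$.* Let $z(Z)$ minimize $\|\cdot\|_p$ over $Z$. Clarkson's inequality states that
$$\Big\|\frac{a+b}2\Big\|_p^p+\Big\|\frac{a-b}2\Big\|_p^p\le\frac{\|a\|_p^p+\|b\|_p^p}2.$$
The midpoint of $z_j$ and $z_{j+1}$ lies in $Z_j$, so its norm is at least $\|z_j\|_p$. Hence
$$2\,\|(z_{j+1}-z_j)/2\|_p^p\le\|z_{j+1}\|_p^p-\|z_j\|_p^p.$$
The right sides sum to at most $1$, so some step has length at most $2k^{-1/p}$.

*Case $1\le p<2$.* Let $\lambda=\min\{p^*,\ln n\}\ge2$ and $p'=\lambda/(\lambda-1)\in[p,2]$. Then $\|x\|_{p'}\le\|x\|_p\le e\|x\|_{p'}$. Let $z(Z)$ minimize $\|\cdot\|_{p'}$ over $Z$. The inequality of Ball et al. (1994) states that
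$$\Big\|\frac{a+b}2\Big\|_{p'}^2+(p'-1)\Big\|\frac{a-b}2\Big\|_{p'}^2\le\frac{\|a\|_{p'}^2+\|b\|_{p'}^2}2.$$
Since $p'-1\ge1/\lambda$, the same midpoint argument gives $\sum_j\|z_{j+1}-z_j\|_{p'}^2\le2\lambda$. Some step therefore has $\ell_p$ length at most $e\sqrt{2\lambda/k}\le4\sqrt{\lambda/k}$. This is the claim when $k\ge\lambda$, and otherwise $\rho_p(k,n)=1$. ∎
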